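# A short proof of the sharp block restricted isometry conditions for group sparse recovery in impulsive noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Zhang, Wang and Wang gave explicit error bounds for recovering a block $k_0$-sparse signal from measurements with $l_p$-bounded noise. Their conditions are $\delta_{\tau k_0}<\tau/(4-\tau)$ for $0<\tau<4/3$ and $\delta_{\tau k_0}<\sqrt{(\tau-1)/\tau}$ for $\tau\ge 4/3$. We give a short, self-contained proof of this theorem, with the same or smaller constants. For $\tau\ge4/3$, the central estimate is one application of the bilinear form of the restricted isometry property. For $\tau<4/3$, it reduces to the fact that an affine function which is nonpositive at $0$ and nonnegative somewhere in $(0,k_0]$ is nonnegative at $k_0$. Neither a convex decomposition into sparse vectors nor the quadratic identities of earlier proofs are needed.

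**Keywords.** Block restricted isometry property; compressed sensing; group sparse; impulsive noise; sparse recovery.

**AMS Classification (2010):** 94A12, 94A15

## 1 Introduction

Compressed sensing seeks to reconstruct a signal $x\in\mathbb R^N$ from measurements
$$b=\Phi x+z,$$
where $\Phi\in\mathbb R^{n\times N}$ and $z$ is noise. In many applications the coordinates fall into groups $g_1,\dots,g_k$, and only a few of the blocks $x_{g_i}$ are nonzero. This structure is promoted by the norm $\|x\|_{2,\mathcal I}=\sum_i\|x_{g_i}\|_2$. Eldar and Mishali [1] analyzed its minimization through a block version of the restricted isometry property (RIP) of Candès and Tao [2].

For impulsive noise, Wen et al. [3] measured the residual in the $l_p$-norm. Huang, Zhang, Wang and Wang [4] carried this approach over to group sparse signals. The resulting model has the penalized form
$$\min_{\hat x}\ \|\hat x\|_{2,\mathcal I}+\frac1\nu\|\Phi\hat x-b\|_p^p \tag{1.1}$$
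and the constrained form
$$\min_{\hat x}\ \|\hat x\|_{2,\mathcal I},\quad\text{subject to }\|\Phi\hat x-b\|_p\le\eta. \tag{1.2}$$
Our subject is their main recovery result, [4, Theorem 3.1]. Its proof imports the essential inequality from two lines of earlier work.

For $\tau\ge4/3$, Cai and Zhang [5] obtained the sharp threshold $\sqrt{(\tau-1)/\tau}$. They wrote the tail of the error as a convex combination of sparse vectors, using a polytope lemma proved by induction (see also Xu and Xu [6]). They then substituted this decomposition into a quadratic identity with tuned parameters. Chen and Li [7] gave the block version.

For $\tau<4/3$, the threshold $\tau/(4-\tau)$ was conjectured in [5] and proved by Zhang and Li [8]. The block version [9] follows their method. It uses three convex decompositions of the tail, several combinatorial identities, separate long identities for $\tau<1$ and $\tau\ge1$, and a comparison between RIP constants of different orders. Recently, R. Y. Zhang [10] extended both thresholds to the LASSO, using the polytope decomposition of [5] together with the paired sampling of [8].

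This paper simplifies the argument in three ways. Firstly, we test the tail against just one vector, so that a greedy choice replaces the convex decomposition. Secondly, we use the bilinear form of $\Phi^\top\Phi-I$, which makes the high-order estimate a single line. Thirdly, we derive the whole low-order range from one scalar inequality, (3.8) below. The last step is the main contribution.

Several ingredients are borrowed. The enlargement of the head in the high-order case comes from [5]. Averaging over subsets of the head, paired with tail vectors of complementary sparsity, comes from [8] and also appears in [10]. The bilinear form of the RIP is standard [11, Chapter 6], and a related joint estimate of diagonal and cross terms occurs in [12]. Lemma 2.1 is a dual form of the polytope lemma of [5, 6], proved by the classical greedy argument.

Section 2 fixes notation and proves that lemma. Section 3 states and proves the theorem, and Section 4 concludes. The Appendix examines the hypotheses and is not needed for the proof.

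## 2 Some preliminaries

The groups $g_1,\dots,g_k$ partition $\{1,\dots,N\}$ and may have different sizes. For $T\subseteq\{1,\dots,k\}$, the vector $x[T]$ agrees with $x$ on the blocks indexed by $T$ and vanishes elsewhere. Put $\operatorname{supp}x=\{i:x_{g_i}\ne0\}$, and call $x$ block $r$-sparse if $|\operatorname{supp}x|\le r$. For $q>0$, let
$$\|x\|_{2,q}=\Big(\sum_i\|x_{g_i}\|_2^q\Big)^{1/q}.$$

The matrix $\Phi$ has the block-RIP of order $m$ with constant $\delta$ if
$$(1-\delta)\|v\|_2^2\le\|\Phi v\|_2^2\le(1+\delta)\|v\|_2^2$$
for all block $m$-sparse $v$. As in [5, 7], a noninteger order is rounded up.

Set $Q=\Phi^\top\Phi-I$. A principal submatrix of $Q$ on at most $m$ blocks is symmetric, with eigenvalues in $[-\delta,\delta]$. Hence
$$|\langle Qv,y\rangle|\le\delta\|v\|_2\|y\|_2\qquad\text{if }|\operatorname{supp}v\cup\operatorname{supp}y|\le m. \tag{2.1}$$

**Lemma 2.1.** *Let $r\ge0$ be an integer and $\beta>0$. Suppose that every block of $w$ has norm at most $\beta$ and that $\|w\|_{2,\mathcal I}\le r\beta$. For each $f\in\mathbb R^N$, there is a block $r$-sparse $u$ with*
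$$\operatorname{supp}u\subseteq\operatorname{supp}w,\qquad\|u\|_2^2\le r\beta^2,\qquad\langle f,u\rangle\le\langle f,w\rangle.$$

**Proof.** If $w$ is block $r$-sparse, take $u=w$. This covers $r=0$. Otherwise, put $c_i=\|f_{g_i}\|_2$, let $S$ consist of $r$ indices in $\operatorname{supp}w$ with the largest $c_i$, and let $\lambda=\min_{i\in S}c_i$. Set $u_{g_i}=-\beta f_{g_i}/c_i$ for $i\in S$, with $0/0=0$, and set the other blocks to zero. Then
$$-\langle f,w\rangle\le\sum_ic_i\|w_{g_i}\|_2\le\beta\sum_{i\in S}(c_i-\lambda)+\lambda\|w\|_{2,\mathcal I}\le\beta\sum_{i\in S}c_i=-\langle f,u\rangle.\qquad\square$$

## 3 Analysis on the recovery formulation

We write $s$ for the sparsity level $k_0$, so that $1\le s\le k$. Define
$$\theta(\tau)=\begin{cases}\tau/(4-\tau),&0<\tau<4/3,\\[2pt] \sqrt{(\tau-1)/\tau},&\tau\ge4/3.\end{cases}$$
Both branches increase and take the value $1/2$ at $4/3$, so $\theta$ is increasing.

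**Theorem 3.1.** *Let $0<p\le2$, let $x$ be block $s$-sparse, and let $b=\Phi x+z$ with $\|z\|_p\le\eta$. Let $\tilde x$ be a solution of (1.2), or more generally any vector with*
$$\|\Phi\tilde x-b\|_p\le\eta,\qquad\|\tilde x\|_{2,\mathcal I}\le\|x\|_{2,\mathcal I}. \tag{3.1}$$
*Suppose that $\Phi$ has the block-RIP of order $m=\lceil\tau s\rceil\ge2$ with constant $\delta<\theta(\tau)$.*

*(a) For $\tau\ge4/3$, put*
$$B=\frac{2\sqrt{\tau(\tau-1)(1+\delta)}}{\tau\left(\sqrt{(\tau-1)/\tau}-\delta\right)}\,\eta.$$

*(b) For $0<\tau<4/3$, put*
$$B=\frac{2\sqrt{1+\delta}\,\max\{\sqrt\tau,\tau\}}{\tau-(4-\tau)\delta}\,\eta.$$

*In both cases,*
$$\|x-\tilde x\|_2\le\sqrt2\,B, \tag{3.2}$$
$$\|x-\tilde x\|_{2,q}\le2^{1/q}s^{1/q-1/2}B\qquad(1\le q\le2), \tag{3.3}$$
$$\|x-\tilde x\|_{2,q}\le(1+k^{1-q})^{1/q}s^{1/q-1/2}B\qquad(0<q<1). \tag{3.4}$$

**Remark 3.1.** Taking $q=p$ gives all six estimates of [4, Theorem 3.1]. The bounds numbered (3.5) and (3.8)–(3.10) there coincide with ours. Those numbered (3.6) and (3.7) there are ours multiplied by $\tau^{1/p-1/2}\ge1$. Examples showing that the thresholds are sharp can be found in [5, 7, 9].

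**Remark 3.2.** The statement spells out three hypotheses that the proof in [4] also uses. The range $p>0$ is required in its inequality (3.13), and the condition $m\ge2$ is inherited from [9]. The third is the norm comparison in (3.1). The wording of [4] refers to a solution of (1.1) with residual at most $\eta$, but its proof applies results for constrained minimizers that rest on this comparison. The Appendix shows that none of the three hypotheses can be omitted, and gives a bound for (1.1) that is valid for every $\nu$.

The following lemma contains the main work.

**Lemma 3.1.** *Let $\Phi$ have the block-RIP of order $m\ge2$ with constant $\delta$. Let $T_0$ index $s$ blocks of largest norm of $h\in\mathbb R^N$, and suppose that*
$$\|h[T_0]\|_2^2\le s,\qquad\|h[T_0^c]\|_{2,\mathcal I}\le s. \tag{3.5}$$
*Then there is a set $T\supseteq T_0$ with $|T|\le\max\{m,s\}$ such that $a=h[T]$ satisfies*
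$$\langle Qa,h\rangle\ge-\frac{\delta}{\theta(m/s)}\max\{s,\|a\|_2^2\}. \tag{3.6}$$

**Proof.** *(a) The case $m\ge4s/3$.* Put $\beta=s/(m-s)$. Form $T$ by adding to $T_0$ all other indices whose blocks have norm greater than $\beta$, and put $r=m-|T|$. Then
$$0\le\|h[T^c]\|_{2,\mathcal I}\le s-(|T|-s)\beta=r\beta,$$
so $r\ge0$. Apply Lemma 2.1 with $w=h[T^c]$ and $f=Qa$. The resulting $u$ vanishes on $T$, the vector $a+u$ is block $m$-sparse, and $\|u\|_2^2\le r\beta^2\le s\beta$. By (2.1),
$$\langle Qa,h\rangle\ge\langle Qa,a+u\rangle\ge-\delta\|a\|_2\sqrt{\|a\|_2^2+s\beta}\ge-\delta\sqrt{1+\beta}\,\max\{s,\|a\|_2^2\}.$$
Since $\sqrt{1+\beta}=1/\theta(m/s)$, this is (3.6).

*(b) The case $m<4s/3$.* Here $s\ge2$. Take $T=T_0$ and $w=h[T_0^c]$. By (3.5) and the choice of $T_0$, every block of $w$ has norm at most $1$.

Write $a=a_1+\dots+a_s$, where the $a_i$ are the restrictions of $h$ to the individual blocks of $T_0$. Put
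$$D=\frac1s\sum_i\langle Qa_i,a_i\rangle,\qquad F=\frac1{s(s-1)}\sum_{i\ne l}\langle Qa_i,a_l\rangle,\qquad G=\frac{\langle Qa,w\rangle}{s^2},$$
and consider the affine function
$$L(j)=D+(j-1)F+jG+\delta\Big(\frac{4j}m-1\Big).$$
We have $sL(s)=\langle Qa,h\rangle+\delta s/\theta(m/s)$, so the claim is that $L(s)\ge0$.

Averaging the inequality $\langle Q(a_i-a_l),a_i-a_l\rangle\le\delta\|a_i-a_l\|_2^2$ over $i\ne l$ gives $2D-2F\le2\delta$. That is,
$$L(0)\le0. \tag{3.7}$$
It therefore suffices to find one $j\in(0,s]$ with $L(j)\ge0$.

Let $j$ be an integer with $m/2\le j\le\min\{m,s\}$, and put $r=m-j\le s$. Apply Lemma 2.1 to $(r/s)w$, with $\beta=1$ and $f=Qa$. This gives a block $r$-sparse $u$, vanishing on $T_0$, with
$$\|u\|_2^2\le r,\qquad\langle Qa,u\rangle\le rsG.$$
Let $v$ be the sum of the $a_i$ over a uniformly random $j$-element subset of $\{1,\dots,s\}$. Then
$$\mathbb Ev=\frac js\,a,\qquad\mathbb E\|v\|_2^2\le j,\qquad\mathbb E\langle Qv,v\rangle=jD+j(j-1)F.$$
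The vector $y=(j-r)v+2ju$ satisfies
$$\mathbb E\|y\|_2^2\le j(j-r)^2+4j^2r=jm^2.$$
Together, $v$ and $y$ occupy at most $m$ blocks. Hence (2.1) and the Cauchy–Schwarz inequality give
$$-\delta m\le\frac1j\,\mathbb E\langle Qv,y\rangle\le(j-r)\big(D+(j-1)F\big)+2jrG.$$
Substituting $r=m-j$ and $D+(j-1)F=L(j)-jG-\delta(4j/m-1)$, we obtain
$$(2j-m)\,L(j)\ \ge\ j\,(4j-3m)\Big(G+\frac{2\delta}m\Big). \tag{3.8}$$

If $G+2\delta/m\ge0$, choose $j=\min\{m,s\}$. Then $j\ge3m/4$, and (3.8) gives $L(j)\ge0$.

If $G+2\delta/m<0$, choose $j=\lceil m/2\rceil$. Since $m\ge2$, we have $j<3m/4<s$. The right side of (3.8) is then positive and $2j-m\ge0$, which forces $L(j)>0$. $\square$

**Proof of Theorem 3.1.** Put
$$\rho=\frac{\delta}{\theta(\tau)}<1,\qquad\kappa=\sqrt{(1+\delta)\max\{1,1/\tau\}}.$$
In both cases of the theorem, $B=2\kappa\eta/(1-\rho)$.

Let $h=\tilde x-x$, which we may assume is nonzero. Since $\|\cdot\|_2\le\|\cdot\|_p$,
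$$\|\Phi h\|_2\le\|\Phi\tilde x-b\|_2+\|z\|_2\le2\eta.$$
Choose $S\supseteq\operatorname{supp}x$ with $|S|=s$. By (3.1) and the triangle inequality,
$$\|x\|_{2,\mathcal I}\ge\|x+h\|_{2,\mathcal I}\ge\|x\|_{2,\mathcal I}-\|h[S]\|_{2,\mathcal I}+\|h[S^c]\|_{2,\mathcal I}.$$
Thus, if $T_0$ indexes $s$ largest blocks of $h$,
$$\|h[T_0^c]\|_{2,\mathcal I}\le\|h[S^c]\|_{2,\mathcal I}\le\|h[S]\|_{2,\mathcal I}\le\sqrt s\,\|h[T_0]\|_2. \tag{3.9}$$
The theorem is invariant under a common scaling of $x,\tilde x,z$ and $\eta$, so we may assume that $\|h[T_0]\|_2^2=s$. Then (3.5) holds. Let $a=h[T]$ be given by Lemma 3.1.

We claim that $\|\Phi a\|_2\le\kappa\|a\|_2$. If $m\ge s$, this follows directly from the block-RIP. If $m<s$, then $|T|=s$. Let $v$ be the restriction of $a$ to a uniformly random $m$-element subset of $T$. By convexity,
$$\|\Phi a\|_2^2=\frac{s^2}{m^2}\|\mathbb E\Phi v\|_2^2\le\frac{s^2}{m^2}(1+\delta)\,\mathbb E\|v\|_2^2=\frac sm(1+\delta)\|a\|_2^2\le\kappa^2\|a\|_2^2.$$

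Since $\theta(m/s)\ge\theta(\tau)$, Lemma 3.1 now yields
$$\|a\|_2^2=\langle\Phi a,\Phi h\rangle-\langle Qa,h\rangle\le2\kappa\eta\|a\|_2+\rho\max\{s,\|a\|_2^2\}. \tag{3.10}$$
As $\|a\|_2^2\ge s$, it follows that $\sqrt s\le\|a\|_2\le B$.

Finally, let $0<q\le2$. Hölder's inequality and (3.5) give $\|h[T_0]\|_{2,q}^q\le s$. The remaining block norms are at most $1$ and sum to at most $s$. The sum of their $q$-th powers is therefore at most $s$ when $q\ge1$. When $q<1$, it is at most $k^{1-q}s^q\le k^{1-q}s$, again by Hölder's inequality. Hence
$$\|h\|_{2,q}^q\le\begin{cases}2s,&1\le q\le2,\\ (1+k^{1-q})s,&0<q<1.\end{cases} \tag{3.11}$$
Since $s^{1/q}\le s^{1/q-1/2}B$, this proves (3.3) and (3.4). The case $q=2$ is (3.2). $\square$

## 4 Conclusions

We have proved the recovery theorem of [4] from the definition of the block-RIP, for both ranges of $\tau$ and with no loss in the constants. The proof also shows why the threshold changes form at $4/3$. The factor $4j-3m$ in (3.8) changes sign at $j=3m/4$, and a subset of the head can reach that size exactly when $m\le4s/3$.

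## Appendix

We first show that the hypotheses listed in Remark 3.2 are necessary.

**(i) The exponent $p$ must be positive.** Use blocks of size one, and take $\Phi=I$, $x=te_1$, $z=0$ and $\eta=1$. If the residual is measured by its number of nonzero entries, then $\tilde x=0$ solves (1.2). The error $|t|$ is unbounded.

**(ii) The order $m$ must be at least $2$.** With blocks of size one, $\Phi=(1,\dots,1)$ has RIP constant $0$ at order $1$. For $x=e_1$ and $\eta=0$, the vector $\tilde x=e_2$ solves (1.2).

**(iii) A residual bound alone does not suffice for (1.1).** Let $\Phi_0$ have block-RIP constant $\delta_0<\theta(\tau)$ at order $m$, and let $\xi$ be a unit vector in its kernel. Form $\Phi$ by appending the row $\varepsilon\xi^\top$. Its block-RIP constant is at most $\delta_0+\varepsilon^2$.

Take $x=0$ and $b=z=(0,\dots,0,\eta)^\top$ with $\eta>0$, and let $\tilde x$ minimize (1.1). Comparison with $\eta\xi/\varepsilon$, which has zero residual, shows that $\|\Phi\tilde x-b\|_p\le\eta/2$ for all small $\nu$. The last coordinate of the residual then gives $\|\tilde x\|_2\ge\eta/(2\varepsilon)$. This is unbounded as $\varepsilon\to0$, whereas $B$ remains bounded.

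The proof in Section 3 does extend to (1.1), and to signals that are not exactly sparse, with one additional term.

**Proposition A.1.** *In Theorem 3.1, omit the sparsity of $x$ and the second condition in (3.1). For any $S$ with $|S|=s$, put*
$$\sigma=\big(\|\tilde x\|_{2,\mathcal I}-\|x\|_{2,\mathcal I}\big)_++2\|x[S^c]\|_{2,\mathcal I}.$$
*Then (3.2)–(3.4) hold with $B$ replaced by*
$$B'=B+\frac{2\sigma}{(1-\rho)\sqrt s},\qquad\rho=\frac\delta{\theta(\tau)}.$$

**Proof.** The argument for (3.9) now gives $\|h[T_0^c]\|_{2,\mathcal I}\le\sqrt s\,\|h[T_0]\|_2+\sigma$. For $h\ne0$, scale so that the right side equals $s$. Then (3.5) holds, and so do (3.10) and (3.11).

Put $Y=\max\{\sqrt s,\|a\|_2\}$. Since $0\le Y-\|a\|_2\le\sigma/\sqrt s$, inequality (3.10) gives
$$Y^2-\frac{2\sigma}{\sqrt s}Y\le\|a\|_2^2\le2\kappa\eta Y+\rho Y^2.$$
Thus $\sqrt s\le Y\le B'$, and (3.11) finishes the proof. $\square$

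In particular, suppose that $x$ is block $s$-sparse and that $\tilde x$ minimizes (1.1) with residual at most $\eta$. Taking $S\supseteq\operatorname{supp}x$ and comparing objective values gives
$$\sigma\le\frac1\nu\big(\|z\|_p^p-\|\Phi\tilde x-b\|_p^p\big)_+\le\frac{\eta^p}\nu.$$
The additional term vanishes whenever $\|\Phi\tilde x-b\|_p\ge\|z\|_p$, for example when $\nu$ is chosen so that the residual equals $\eta$.
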